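\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label={\rm(\alph*)},itemsep=0ex}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{center}
{\bf Lower Bounds for the Location--Allocation Method\\ in Euclidean $k$-Center Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Long, Nam, Sharkansky and Yen gave a sufficient condition for local optimality in the $k$-center problem. In the Euclidean case, it holds exactly at the tie-free fixed points of the classical location--allocation method. We study how long this method can run on $m$ points in $\R^d$ from a worst-case start. For fixed $k,d\ge2$ it stops after $O(m^{dk})$ iterations, and it can need $\Omega(m^{(k-1)(d-2)})$ iterations if $d\ge3$ and $\Omega(m^{\lfloor (k-1)/2\rfloor})$ if $d=2$. For two centers and fixed $d\ge3$, it can pass through $\Omega(m^{d-2})$ iterates none of which is locally optimal, while $m^d$ is an upper bound. For $k,d\ge3$, the objective can stay constant during the long run and then fall by any prescribed factor. We also show that, with ties and with the dimension part of the input, recognizing local optimal solutions is coNP-hard for two centers.}

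\section{Introduction and Preliminaries}

Let $A$ be a set of $m$ demand points in $\R^d$. The Euclidean \emph{$k$-center problem} is to cover $A$ by $k$ balls whose common radius is as small as possible, that is, to solve
\begin{equation}\label{P}
\min\Big\{f(x)=\max_{a\in A}\,\min_{1\le \ell\le k}\|x_\ell-a\|\ \Big|\ x=(x_1,\ldots,x_k)\in\R^{dk}\Big\}.
\end{equation}
The \emph{natural clustering} $A_1(x),\ldots,A_k(x)$ assigns each demand point to its nearest center, with ties going to the smallest index. We call $x$ \emph{tie-free} if every demand point has only one nearest center. For a nonempty finite set $S$, let $\cc(S)$ and $R(S)$ be the center and the radius of its unique smallest enclosing ball.

Long, Nam, Sharkansky and Yen \cite[Theorem~3.4]{LNSY} proved that a tie-free system $x$ is a local optimal solution of \eqref{P} if $x_\ell=\cc(A_\ell(x))$ for every nonempty cluster. (Their theorem also covers Minkowski gauges.) They noted that the condition is not necessary, and they proposed using their results to analyze solution methods. The systems satisfying the condition are the tie-free fixed points of the \emph{location--allocation method}
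\begin{equation}\label{LA}
x^{i+1}_\ell=\begin{cases}\cc(A_\ell(x^i))&\text{if }A_\ell(x^i)\neq\emptyset,\\ x^i_\ell&\text{otherwise.}\end{cases}
\end{equation}
Alternating schemes of this kind go back to Cooper \cite{Cooper} for the multi-source Weber problem and to Drezner \cite{Drezner} for problem \eqref{P}. Cort\'es and Bullo \cite{CB} studied a continuous-time version. Long \cite{Long} recently proved convergence of proximal variants, with finite termination in the polyhedral case. Our question is quantitative: \textit{How many iterations of \eqref{LA} can be needed before the sufficient condition is met?}

The closest earlier results concern Lloyd's method for $k$-means, which uses centroids in place of $\cc$. Counting Voronoi partitions gives the upper bound $m^{O(dk)}$ \cite{IKI}. Arthur and Vassilvitskii \cite{AV} constructed runs of length $2^{\Omega(\sqrt m)}$, and Vattani \cite{Vattani} obtained $2^{\Omega(m)}$ in the plane with $k$ proportional to $m$. These bounds do not give a large power of $m$ for fixed $k$ and $d$. For the method \eqref{LA}, we know of no earlier superpolynomial lower bound.

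The \emph{number of iterations} of a run is the least $i$ with $x^{i+1}=x^i$. Let $T(m,k,d)$ be its supremum over all $m$-point sets in $\R^d$ and all initial systems. For $k,d\ge2$, not both equal to $2$, put
\begin{equation}\label{E}
E=(k-1)(d-2)\ \text{ if }d\ge3,\qquad E=\lfloor (k-1)/2\rfloor\ \text{ if }d=2.
\end{equation}
We prove that
\begin{equation}\label{main}
\Big\lfloor\frac{m}{12E}\Big\rfloor^{E}\le T(m,k,d)\le\Big(\frac{16e\,mk}{d}\Big)^{dk}\qquad\text{for all } m\ge24E.
\end{equation}
Here $E\ge dk/8$, and $E/(dk)\to1$ as both $k$ and $d$ tend to infinity. Thus the exponent obtained by counting all Voronoi partitions is asymptotically sharp. Taking $m=24E$ gives runs of length $2^{m/24}$, both for two centers in high dimension and for many centers in the plane.

Section~2 proves the upper bound and a lemma that turns piecewise linear models into Euclidean examples. Section~3 treats two centers by an induction inspired by the deformed products of Klee and Minty \cite{KM} and of Amenta and Ziegler \cite{AZ}. Section~4 treats three or more centers by a counter. The general idea of gadgets that restart one another comes from \cite{AV,Vattani}. Section~5 deals with ties, and Section~6 lists what remains open.

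We write $\mathbb B[a,r]$ for a closed Euclidean ball and $e_j$ for the coordinate vectors. A function is \emph{coercive} if it tends to $+\infty$ at infinity. We use Hoffman's bound \cite{Hoffman}: if finitely many affine inequalities $w\le0$ define a nonempty set $Q$, then there is $\gamma>0$ such that
\begin{equation}\label{hoff}
\max\{0,\max_w w(y)\}\ge\gamma\dist(y,Q)\quad\text{for all }y.
\end{equation}

\section{Termination and Linearization}

The objective does not increase along \eqref{LA}, but it may stay constant while centers move. Termination therefore needs an argument. We make no claim of novelty for termination itself, and we prove it in the form needed for counting.

\begin{lemma}\label{norepeat}
Let $\Pi^i$ be the partition of $A$ into the nonempty natural clusters of $x^i$. If $i<j$ and $x^{j+1}\ne x^j$, then $\Pi^i\ne\Pi^j$.
\end{lemma}

\begin{proof}
For $a\in S\in\Pi^r$, let $\phi^r(a)$ be the distance from $a$ to its center in $x^r$, and let $\psi^r(a)=\|a-\cc(S)\|$. Then $\phi^{r+1}\le\psi^r$. Call $a$ \emph{displaced} at time $r$ if its center moves between $x^r$ and $x^{r+1}$. In that case all points of $S$ are displaced, and uniqueness of $\cc(S)$ gives $\psi^r(a)\le R(S)<\max_S\phi^r$. Otherwise $\psi^r(a)=\phi^r(a)$.

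Suppose that $\Pi^i=\Pi^j$, so that $\psi^i=\psi^j$. Let $\mu=\phi^{r_0}(a_0)$ be the largest value of $\phi^r(a)$ with $i<r\le j$ and $a$ displaced at time $r$. For $i<r\le j$, a displaced point has $\psi^r(a)<\mu$, and any other point has $\psi^r(a)\le\psi^{r-1}(a)$. Hence $\psi^{r-1}(a)<\mu$ implies $\psi^r(a)<\mu$. Starting from $\psi^{r_0}(a_0)<\mu$, we obtain $\psi^i(a_0)=\psi^j(a_0)<\mu$, and then $\phi^{r_0}(a_0)\le\psi^{r_0-1}(a_0)<\mu$. This is a contradiction.
\end{proof}

\begin{theorem}\label{upper}
The method \eqref{LA} always stops. Moreover, $T(m,k,d)\le(16e\,mk/d)^{dk}$ for $m\ge d$, and $T(m,2,d)\le m^d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{norepeat}, it suffices to count natural clusterings. Each is determined by the signs of the $mk^2$ polynomials $\|x_\ell-a\|^2-\|x_r-a\|^2$ in $dk$ variables. By Warren's theorem \cite{Warren}, in the form given in \cite{GJ}, $p$ polynomials of degree at most two in $n\le p$ real variables have at most $(16ep/n)^n$ sign vectors in $\{-,0,+\}^p$. This gives the first bound. For $k=2$, the clusters can be strictly separated by a hyperplane. There are at most $\sum_{j=0}^d\binom{m-1}{j}\le m^d$ such unordered partitions \cite{Cover}.
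\end{proof}

In our examples the centers move very little, so their motion is governed by linear programs.

\begin{definition}\label{scheme}
A \emph{scheme} consists of distinct points $c_\ell\in\R^d$, each declared \emph{movable} or \emph{fixed}, and a finite set of \emph{items}, subject to the following conditions.
\begin{enumerate}
\item Each item $a$ has a \emph{site} $p_a$ with $\min_\ell\|p_a-c_\ell\|=1$. If $J(a)$ denotes the set of indices attaining this minimum, then the vectors $p_a-c_\ell$, $\ell\in J(a)$, are linearly independent.
\item For each $\ell\in J(a)$ a real constant $\gamma_{a\ell}$ is given. The \emph{bid} of $\ell$ for $a$ is the function $b_{a\ell}(Y)=\gamma_{a\ell}-\la p_a-c_\ell,Y\ra$ on $\R^d$.
\item At least one center is fixed. For each fixed $\ell$ there is a unit vector $u_\ell$ such that both points $c_\ell\pm u_\ell$ are at distance greater than $1$ from all other centers.
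\end{enumerate}
An \emph{allocation} is a map $\sigma$ with $\sigma(a)\in J(a)$ for all $a$. A sequence of allocations $\sigma_0,\ldots,\sigma_N$ is a \emph{strict run} if it has two properties. First, $M_{i\ell}=\max\{b_{a\ell}\mid\sigma_i(a)=\ell\}$ is coercive for all $i$ and all movable $\ell$. Second, whenever $i<N$, $Y_\ell$ minimizes $M_{i\ell}$ for each movable $\ell$, and $Y_\ell=0$ for each fixed $\ell$, the index $\sigma_{i+1}(a)$ is the unique minimizer of $b_{a\ell}(Y_\ell)$ over $\ell\in J(a)$, for every item $a$.
\end{definition}

Given a strict run, use (a) to choose vectors $v_a$ with $\la p_a-c_\ell,v_a\ra=\gamma_{a\ell}$ for all $\ell\in J(a)$. For each fixed $\ell$, choose $\theta_\ell$ greater than $\gamma_{a\ell}$ for all items $a$ ever allocated to $\ell$. Let $A_\eps$ consist of the points $p_a+\eps v_a$ and of two \emph{pins} $c_\ell\pm(1+\eps\theta_\ell)u_\ell$ for each fixed $\ell$. The pins are always allocated to $\ell$.

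\begin{lemma}\label{linear}
Let $x^i$ be the system of centers of the smallest balls enclosing the clusters of $A_\eps$ given by $\sigma_i$. For all small $\eps>0$, the systems $x^0,\ldots,x^N$ obey \eqref{LA}, and for $i<N$ the system $x^i$ is tie-free with natural clustering $\sigma_{i+1}$. For fixed $\ell$ we have $x^i_\ell=c_\ell$. For movable $\ell$, the distance from $(x^i_\ell-c_\ell)/\eps$ to the set of minimizers of $M_{i\ell}$ tends to $0$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
For $\ell\in J(a)$ we have, uniformly for bounded $Y$,
\begin{equation}\label{expand}
\|p_a+\eps v_a-c_\ell-\eps Y\|=1+\eps b_{a\ell}(Y)+O(\eps^2).
\end{equation}
Thus the cluster of a fixed $\ell$ lies in the ball having its pins as a diameter, and $x^i_\ell=c_\ell$.

For movable $\ell$, the vector $(x_\ell^i-c_\ell)/\eps$ minimizes the convex function
$$Y\mapsto\eps^{-1}\Big(\max_{\sigma_i(a)=\ell}\|p_a+\eps v_a-c_\ell-\eps Y\|-1\Big),$$
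which tends to $M_{i\ell}$ uniformly on bounded sets. Take a ball about $0$ on whose boundary $M_{i\ell}>M_{i\ell}(0)+1$. By convexity, the minimizer lies in this ball for small $\eps$. By uniform convergence, each of its limit points minimizes $M_{i\ell}$.

The strict inequalities between bids persist near the compact sets of minimizers. By \eqref{expand}, $\sigma_{i+1}(a)$ is therefore the unique nearest center among those in $J(a)$. Centers outside $J(a)$ are farther away by (a), and the pins go to their own centers by (c).
\end{proof}

Adding demand points very close to a fixed center changes nothing. It therefore suffices to construct examples with \emph{at most} $m$ points.

\section{Two Centers}

One could stop the method at the first local optimal solution it meets, whether or not the sufficient condition holds there. The next theorem shows that even this can take very long.

\begin{theorem}\label{two}
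Let $k=2$, $d\ge3$ and $m\ge24(d-2)$. There are an $m$-point set in $\R^d$ and an initial system such that, for every $i<\lfloor m/(12(d-2))\rfloor^{d-2}$, the iterate $x^i$ is tie-free, is not a local optimal solution of \eqref{P}, and satisfies $f(x^{i+1})<f(x^i)$.
\end{theorem}

A \emph{wall system} in $\R^D$ consists of a polytope $Q=\{y\mid w(y)\le0\text{ for all }w\in\mathcal P\}$, a set $\mathcal W$ of \emph{walls}, and a linear function $h$. Here $\mathcal P$ and $\mathcal W$ are finite sets of affine functions. A \emph{walk} is a sequence $y^0,\ldots,y^N$ in $Q$ such that $y^{i+1}$ is the unique maximizer of $h$ on
$$Q_i=\{y\in Q\mid w(y)\le0\text{ for all }w\in\mathcal W\text{ with }w(y^i)<0\}.$$
Thus a wall is dropped as soon as it is touched. The idea of the next lemma is that two nearly equal walls, touched alternately, act as one wall that lasts for many steps.

\begin{lemma}\label{walls}
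For $n\ge2$ and $D\ge1$, there is a wall system in $\R^D$ with $|\mathcal P|+|\mathcal W|=2+(D-1)(3n+2)$ and a walk with $N$ odd and $N+1\ge2n^{D-1}$ such that:
\begin{enumerate}
\item $y^0$ is a vertex of $Q$, and every wall is negative at $y^0$;
\item there are affine functions $\xi,\chi$ with $(-1)^i\xi(y^i)>0$ for $i\le N$, $(-1)^i\chi(y^i)>0$ for $i<N$, and $\chi(y^N)=0$;
\item there is $v\neq0$ with $\la\nabla w,v\ra<0$ for all $w\in\mathcal W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $D=1$, take $Q=[0,1]$, no walls, $h(y)=y$, the walk $0,1$, and the functions $\xi=1-2y$, $\chi=1-y$.

Suppose that a system in $\R^D$ is given. Rescale $h$ so that $|h|\le1/4$ on $Q$. By (a), there is an affine $g$ with $g(y^0)=0$ and $-1/4\le g<0$ on $Q\setminus\{y^0\}$. The unique maximizer of a linear function on a polytope remains the unique maximizer after a function with a small Lipschitz constant is added. So we can choose $\delta>0$ such that $\delta|\chi|\le1/8$ on $Q$ and, for all $i<N$, each of $h+\delta\chi$, $h-\delta\chi$ and $h-\delta|\chi|$ has $y^{i+1}$ as its unique maximizer on $Q_i$.

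Add a variable $u$, which is the new objective. For a number $L\ge2n+1$, the new polytope is $\{(y,u)\mid y\in Q,\ 0\le u\le L+h(y)\}$. Keep the old walls, and for $r=1,\ldots,n$ add walls expressing the three inequalities
\begin{equation}\label{newwalls}
u\le2r-1+h(y)\pm\delta\chi(y),\qquad u\le2r+g(y).
\end{equation}
On $Q$, each right-hand side is within $3/8$ of its integer term. Hence, among the new walls imposed in a step, only those with the smallest integer term matter.

Suppose that the walk is at $(y^0,2r-2)$. The new walls imposed there are those with indices $r,\ldots,n$. The next point is therefore $(y^1,u^1)$, where we put
$$u^i=2r-1+h(y^i)-\delta|\chi(y^i)|.$$
At $(y^i,u^i)$ with $i<N$, one wall of the $r$th pair is tight, and the other, $u\le2r-1+h+(-1)^i\delta\chi$, is imposed. The old walls confine $y$ to $Q_i$. Since $(-1)^i\chi(y^{i+1})=-|\chi(y^{i+1})|$, the next point is $(y^{i+1},u^{i+1})$. At $(y^N,u^N)$ both walls of the pair are tight, so the next step maximizes $2r+g$. As $y^0$ satisfies all old walls, this step leads to $(y^0,2r)$.

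Starting from $(y^0,0)$, we reach $(y^0,2n)$ in $n(N+1)$ steps. One more step leads to $(y^1,L+h(y^1))$, where we end the walk. Its length $n(N+1)+1$ is odd and large enough, and (a) is clear.

The old function $\xi$ alternates in sign along the new walk because $N+1$ is even. As the new $\chi$ take
$$\xi(y)-\xi(y^1)\,\frac{u}{L+h(y^1)}.$$
It vanishes at the last point. At all earlier points $0\le u\le2n$, so it has the sign of $\xi$ if $L$ is large. Finally, (c) holds for the vector $(v,-\Lambda)$ with $\Lambda$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Apply Lemma~\ref{walls} with $D=d-1$ and $n=\lfloor m/(12(d-2))\rfloor$. Since $y^i\in Q_i$, and $y^{i+1}\ne y^i$ by (b), the values $h(y^i)$ increase strictly.

We define a scheme in $\R^D\times\R$. It has a movable center $c_1=0$ and a fixed center $c_2=(v,0)$ with pin direction $(0,1)$. Scale $v$ down so that $\|v\|<1$ and $\|v\|^2\|\nabla w\|<2|\la\nabla w,v\ra|$ for every wall. For small $\delta>0$ and $w\in\mathcal P\cup\mathcal W\cup\{0\}$, put
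$$p_w=\delta\nabla h-\lambda_w\nabla w.$$
For a wall, $\lambda_w$ is determined by $2\la p_w,v\ra=\|v\|^2$. As $\delta\downarrow0$ it has a positive limit, and $\|p_w\|<1$. For every other $w$, take a constant $\lambda_w>0$ so small that $\|p_w\|<\|v\|/2$ for small $\delta$.

Each $w$ gives two items, with sites $\big(p_w,\pm\sqrt{1-\|p_w\|^2}\big)$. For walls $J(a)=\{1,2\}$, and otherwise $J(a)=\{1\}$. The conditions of Definition~\ref{scheme} hold. Choose the constants so that the bids of the first center at $Y=(y,\eta)$ are
$$-\delta h(y)+\lambda_ww(y)\mp\eta\sqrt{1-\|p_w\|^2}.$$
Fix $\mu>0$ such that, for all small $\delta$, we have $\lambda_ww(y^i)<-3\mu$ whenever $w(y^i)<0$. Require also that $\delta|h(y^i)|<\mu$ for all $i$. The second center bids $-2\mu$ for all wall items, and we take $\theta_2=-\mu$.

At $Y=(y^i,0)$, the first center wins exactly the walls with $w(y^i)<0$, and all comparisons are strict. Call the resulting allocation $\sigma_i$. Its maximal bid is minimized only when $\eta=0$, where it equals
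$$-\delta h(y)+\max\{0,\max_w\lambda_ww(y)\},$$
with $w$ ranging over the constraints of $Q_i$. By \eqref{hoff}, for small $\delta$ the maximal bid is coercive and its only minimizer is $(y^{i+1},0)$. Thus $\sigma_0,\ldots,\sigma_{N-1}$ is a strict run.

Lemma~\ref{linear} gives iterates with $x_1^i=\eps(y^{i+1},0)+o(\eps)$. The items of $w=0$ have the largest winning bid, and this bid exceeds $\theta_2$. Therefore
$$f(x^i)=1-\eps\delta h(y^{i+1})+o(\eps),$$
which decreases strictly in $i$ for small $\eps$. For $i<N-1$, consider the convex function $G(x)=\max_\ell\max_{a\in A_\ell(x^i)}\|x_\ell-a\|$. It satisfies $G\ge f$, $G(x^i)=f(x^i)$, and
$$G(x^{i+1})=1-\eps\delta h(y^{i+2})+o(\eps)<f(x^i).$$
Hence $f<f(x^i)$ on the segment $(x^i,x^{i+1}]$, and $x^i$ is not locally optimal.

Finally, $N-1\ge2n^{d-2}-2\ge n^{d-2}$, and the number of points is at most $8+(d-2)(6n+4)\le12n(d-2)\le m$.
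\end{proof}

\section{Three or More Centers}

Distant copies of the preceding example run in parallel and gain nothing. This leads to a second question: \textit{Can every additional center multiply the running time by another power of $m$?} The next theorem shows that it can when $d\ge3$. In the plane, we use two centers for each power of $m$.

\begin{theorem}\label{many}
Let $k\ge3$, $d\ge2$ and $m\ge24E$, with $E$ given by \eqref{E}. Then
$$T(m,k,d)\ge\lfloor m/(12E)\rfloor^E.$$
If $d\ge3$, then for every $\Lambda>1$ the example can be chosen so that, for some $N\ge\lfloor m/(12E)\rfloor^E$,
$$f(x^0)=\cdots=f(x^N)\quad\text{and}\quad f(x^{N+2})\le f(x^0)/\Lambda.$$
\end{theorem}

We first build an abstract counter. Fix positive integers $K,D,n$ and a number $\kappa\in[0,1/2]$. There are $K$ \emph{registers}, which will become the movable centers. Register $s$ has a position $y=(y_0,\ldots,y_D)\in\R^{D+1}$ and scales
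$$\Delta_{s,j}=(100n)^{(s-1)(D+1)+j},\qquad 1\le j\le D+1.$$
We write $\Delta_j$ when $s$ is clear. For $j\ge1$, the coordinate $y_j$ will store a digit from $\{0,\ldots,n\}$ in units of $\Delta_j$. Raising a digit will briefly enlarge the radius, and this will erase all digits of smaller scale.

Each register has the following \emph{private items}, where $1\le j\le D$ and $0\le i\le n$. Each item carries an affine function of $y$ and a threshold.
$$\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{item}&\text{function}&\text{threshold}\\\hline
F^\pm&\pm y_0&\infty\\
P_{j,i}&i\Delta_j-y_j&\Delta_j-1\quad(\infty\text{ if }i=0)\\
B_{j,i}&y_j-i\Delta_j-4&0\\
C_{j,i}\ (j\ge2)&\frac12(i\Delta_j-y_j+y_{j-1}-n\Delta_{j-1})-\frac{1}{\sqrt2}y_0&\frac25\Delta_j\quad(\infty\text{ if }i=0)
\end{array}$$
For $2\le s\le K$, registers $s-1$ and $s$ have the following \emph{shared items}.
$$\renewcommand{\arraystretch}{1.3}
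\begin{array}{l|l|l}
\text{item}&\text{function in register }s&\text{function in register }s-1\\\hline
H^s_i\ (0\le i\le n)&i\Delta_{s,1}+2-y_1&y_D-n\Delta_{s-1,D}-4\\
G^s&-y_0-2&y_0+\Delta_{s-1,D+1}-4
\end{array}$$
Register $1$ also has items $H^1_i$ with functions $i\Delta_{1,1}+2-y_1$. These are private, with threshold $3$. All the functions above have gradients of norm one.

A \emph{step} is defined as follows. Each register takes the maximum $M$ of the functions of the items it holds, computes $t=\min M$, and moves to the componentwise least minimizer of $M$. The \emph{score} of an item in a register is the value of its function at this position minus $\kappa t$. A private item is held in the next step if and only if its score is below its threshold. A shared item goes to register $s$ if its score there is less than its score in register $s-1$ plus $5$. Otherwise it goes to register $s-1$.

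For $v\in\{0,\ldots,n\}^D$, let $q$ be the first index with $v_q<n$. If there is none, call $v$ \emph{full} and put $q=D+1$. Define $v^+$ by setting the entries before $q$ to zero and, if $q\le D$, adding one to $v_q$. Put
$$\mathcal I(v)=\{F^\pm\}\cup\{P_{j,i},C_{j,i}\mid i\le v_j\}\cup\{B_{j,i}\mid i\ge v_j\}\cup\{H^s_i\mid i<v_1\}.$$

\begin{definition}
In this definition we disregard whether register $s$ holds $G^s$ or any of the items $H^{s+1}_i$. The register is \emph{idle} with value $v$ if it holds exactly $\mathcal I(v)$. It is \emph{armed} with value $v$ if it holds exactly $\mathcal I(v)\cup\{H^s_{v_1}\}$. It is \emph{firing} with value $v$ if it holds the latter set and one more item, namely $P_{q,v_q+1}$ if $q\le D$ and $G^{s+1}$ if $q=D+1$. An armed register with full value is \emph{ready}. Register $1$ is regarded as always having a ready predecessor.
\end{definition}

\begin{lemma}\label{positions}
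In each of these states, $M$ is coercive and has a componentwise least minimizer $y$, given as follows.
\begin{enumerate}
\item If the register is idle, then $t=y_0=0$ and $y_j=v_j\Delta_j$.
\item If it is armed, then $t=y_0=0$, with $y_j=v_j\Delta_j+2$ for $j\le q$ and $y_j=v_j\Delta_j$ for $j>q$.
\item If it is firing, then $t=\Delta_q/2-2$, $y_0=-t$ and $y_j=p_j\Delta_j-t$. Here $p_j=v_j^+$ for $j\ge q$ and $p_j=n$ for $j<q$, except that $p_1=n+2/\Delta_1$ when $q>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The items $F^\pm$, $P_{j,0}$ and $B_{j,n}$ make $M$ coercive.

In (a) and (b) we have $M\ge|y_0|$, and all held functions are at most $0$ at the stated point. Thus $t=0$, and every minimizer has $y_0=0$ and $y_j\ge v_j\Delta_j$. In (b), the items $H^s_{v_1}$ and $C_{j,v_j}$ also force
$$y_1\ge v_1\Delta_1+2,\qquad y_j\ge v_j\Delta_j+y_{j-1}-n\Delta_{j-1}.$$
By induction, $y_j\ge v_j\Delta_j+2$ for $j\le q$.

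In (c), two held functions have the constant sum $\Delta_q-4=2t$. They belong to $P_{q,v_q+1}$ and $B_{q,v_q}$ if $q\le D$, and to $F^-$ and $G^{s+1}$ otherwise. So $M\ge t$. At the stated point these two functions equal $t$. The held functions of type $C$ are at most $1+t/\sqrt2\le t$, those with gradient $-e_j$ for some $j\ge0$ are at most $t$, and the remaining ones are negative. Finally, $F^-$, the highest held items $P_{j,i}$, and $H^s_{v_1}$ show that no minimizer has a smaller coordinate.
\end{proof}

\begin{lemma}\label{transitions}
Suppose that every register is idle, armed or firing, and that every register which is not idle has a ready predecessor. Then all comparisons in the next step are strict, and the following hold.
\begin{enumerate}
\item An idle register becomes armed if its predecessor is ready, and otherwise stays idle. Its value is unchanged.
\item An armed register becomes firing if its value is not full or its successor is firing, and otherwise stays armed. Its value is unchanged.
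\item A firing register with value $v$ becomes idle with value $v^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that $\Delta_j\ge100$ and $n\Delta_{j-1}=\Delta_j/100$.

\emph{Items $P,B,C$ in an idle or armed register.} Here $t=0$ and $y_j=v_j\Delta_j+\eta_j$ with $\eta_j\in\{0,2\}$. The score $(i-v_j)\Delta_j-\eta_j$ of $P_{j,i}$ is below $\Delta_j-1$ if $i\le v_j$, or if $i=v_j+1$ and $\eta_j=2$. Otherwise it is above $\Delta_j-1$. The case $i=v_j+1$, $\eta_j=2$ occurs exactly for $j=q\le D$ in an armed register.

The score of $B_{j,i}$ is at most $-2$ for $i\ge v_j$ and at least $\Delta_j-4$ otherwise. The score of $C_{j,i}$ is at most $0$ for $i\le v_j$, and otherwise at least $(\Delta_j-2-n\Delta_{j-1})/2>2\Delta_j/5$.

\emph{Items $P,B,C$ in a firing register.} The scores are
\begin{align*}
P_{j,i}:&\quad(i-p_j)\Delta_j+(1-\kappa)t,\\
B_{j,i}:&\quad(p_j-i)\Delta_j-4-(1+\kappa)t,\\
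C_{j,i}:&\quad\tfrac12(i-p_j)\Delta_j+\omega_j+\big(\tfrac1{\sqrt2}-\kappa\big)t,
\end{align*}
where $\omega_j=\frac12(p_{j-1}-n)\Delta_{j-1}\in[-\Delta_j/200,1]$.

Let $j\ge q$, so that $0<t\le\Delta_j/2-2$ and $p_j=v_j^+$. For $i\le p_j$, the scores of $P_{j,i}$ and $C_{j,i}$ are at most $t<\Delta_j-1$ and $1+t/\sqrt2<2\Delta_j/5$, respectively. For $i>p_j$, they exceed $\Delta_j$ and $0.49\Delta_j$. The score of $B_{j,i}$ is negative for $i\ge p_j$ and at least $\Delta_j/4-1$ otherwise.

Let $j<q$, so that $t\ge49n\Delta_j$ and $p_j\le2n$. Since $1/\sqrt2-\kappa>1/5$, all $P_{j,i}$ and $C_{j,i}$ have scores above $\Delta_j$, while all $B_{j,i}$ have negative scores. In both cases, the items of these types held next are exactly those in $\mathcal I(v^+)$.

\emph{Items $H^s_i$.} For $s\ge2$, put $\Gamma=\Delta_{s-1,D+1}$, so that $\Delta_{s,1}\ge100\Gamma$. By Lemma~\ref{positions}, the score of $H^s_i$ in register $s-1$ is $-2$ if that register is ready, and lies in $[-\Gamma,-4]$ otherwise. So the score in register $s$ is compared with $3$ in the first case, and with a number in $[-\Gamma,1]$ in the second. The first case also covers $s=1$.

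If register $s$ is idle, the score is $(i-v_1)\Delta_{s,1}+2$. The register wins the items with $i<v_1$ and loses those with $i>v_1$. It wins $H^s_{v_1}$ exactly when its predecessor is ready. If it is armed, the score $(i-v_1)\Delta_{s,1}$ is compared with $3$, and it wins exactly the items with $i\le v_1$.

If it is firing, the score $(i-p_1)\Delta_{s,1}+2+(1-\kappa)t$ is compared with $3$. For $q=1$, this score is negative if $i<p_1$ and exceeds $3$ otherwise. For $q>1$, it always exceeds $3$. Thus the register wins exactly the items with $i<v_1^+$.

\emph{Item $G^s$.} Its score in register $s-1$ is $\Gamma-4-(1+\kappa)t'\in(0,\Gamma)$, where $t'\le\Gamma/2-2$ is the minimum in that register. Its score in register $s$ is $-2+(1-\kappa)t$. This equals $-2$ unless register $s$ is firing, in which case it is at least $\Delta_{s,1}/4-3>\Gamma+5$. So $G^s$ goes to register $s-1$ exactly when register $s$ is firing, and then register $s-1$ is ready by assumption.

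Combining the four parts proves (a)--(c).
\end{proof}

\begin{corollary}\label{count}
Start with all registers idle at value $0$. Register $K$ first becomes ready after $N$ steps, where $N-1\ge(n+1)^{KD}$. In each of these steps all comparisons are strict and the allocation changes.
\end{corollary}

\begin{proof}
Suppose that all registers are idle, and let $s$ be the first one whose value is not full. By Lemma~\ref{transitions}, registers $1,\ldots,s$ become armed in turn. Then registers $s,s-1,\ldots,1$ fire in turn, after which all are idle again. The hypothesis of the lemma holds throughout.

This cycle takes at least three steps and adds one to the number in base $n+1$ formed by all $KD$ digits. After $(n+1)^{KD}-1$ cycles all values are full, and the registers become ready in turn. Hence $N-1\ge3\big((n+1)^{KD}-1\big)\ge(n+1)^{KD}$.
\end{proof}

We now realize the counter by schemes. In both realizations, $KD=E$ and $n+1=\lfloor m/(12E)\rfloor$. The bids of register $s$ will approximate its scores plus $\beta_s=-5s$, which reproduces the rule for shared items. A fixed center bids $\beta_s$ plus the threshold for each private item of register $s$ with finite threshold. Any other bidder that happens to lie in $J(a)$ receives a constant so large that it never wins during the run.

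\begin{proof}[Proof of Theorem~\ref{many} for $d\ge3$]
Take $K=k-1$ and $D=d-2$. For $g\in\R^{D+1}$, let $\Sigma(g)$ be the sum of its coordinates, and let $g'$ be its orthogonal projection onto $W=\{g\mid\Sigma(g)=0\}$. Identify $\R^d$ with $\R^2\oplus W$.

\emph{Centers.} Put $\alpha=\pi/(2k)$, and define $\varphi\in(0,\pi/2)$ by $\tan\varphi=\sqrt{D+1}\tan\alpha$. In $\R^2$, let
$$\nu_s=(\cos2s\alpha,\sin2s\alpha),\qquad\tau_s=(-\sin2s\alpha,\cos2s\alpha).$$
Let $V$ be the isometry of $W$ that swaps coordinates $1$ and $D$ and then multiplies by $-1$. The map
$$U_sg=\frac{\Sigma(g)}{\sqrt{D+1}}\,\tau_s+V^sg'$$
is an isometry of $\R^{D+1}$ onto $\nu_s^\perp$. Take a fixed center $c_0=0$ with pin direction in $W$, and movable centers $c_s=2\cos\varphi\,\nu_s$ for $1\le s\le K$.

\emph{Sites.} An item whose function in register $s$ has gradient $g$ receives the site
\begin{equation}\label{site}
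p=\cos\varphi\,\nu_s+\sin\varphi\,U_sg.
\end{equation}
Then $\|p\|=\|p-c_s\|=1$. The projection of $p$ onto $\R^2$ has polar angle $2s\alpha+\arctan(\Sigma(g)\tan\alpha)$, and all our gradients satisfy $|\Sigma(g)|\le1$. So the centers nearest to $p$ are $c_0$ and $c_s$, together with the movable center $c_{s\pm1}$ if it exists and $\Sigma(g)=\pm1$. Since $g'\ne0$, the independence condition of Definition~\ref{scheme} holds.

The two prescriptions \eqref{site} for a shared item agree. Indeed, their projections onto $\R^2$ have the same length and the same angle $(2s-1)\alpha$, while $V(-e_0')=e_0'$ and $V(-e_1')=e_D'$.

Give each register one more item, an \emph{anchor}, with site $c_s+\cos\delta\,\nu_s+\sin\delta\,\tau_s$. For small $\delta>0$, its only nearest center is $c_s$.

\emph{Bids.} Write $Y=\zeta\nu_s-U_sy/\sin\varphi$. We can choose the constants so that register $s$ bids
$$\beta_s+w(y)+\zeta\cos\varphi$$
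for an item with function $w$, and bids
$$\beta_s-\zeta\cos\delta+\delta'\Sigma(y),\qquad\text{where }\delta'=\frac{\sin\delta}{\sqrt{D+1}\sin\varphi},$$
for its anchor. For given $y$, the maximal bid is least exactly at
$$\zeta=\frac{\delta'\Sigma(y)-M(y)}{\cos\varphi+\cos\delta},\quad\text{where it equals}\quad\beta_s+\frac{M(y)\cos\delta+\delta'\Sigma(y)\cos\varphi}{\cos\varphi+\cos\delta}.$$
Apply \eqref{hoff} to the set $\{M\le t\}$. For small $\delta$, the last expression is coercive, and its minimizers are the minimizers of $\Sigma$ on $\{M\le t\}$. By Lemma~\ref{positions}, the only such point is the position of the register in the counter. The maximal bid is coercive in $(y,\zeta)$ as well, because $\zeta$ occurs with both signs.

At the minimizer, $\zeta\cos\varphi\to-\kappa t$ as $\delta\downarrow0$, where $\kappa=\cos\varphi/(1+\cos\varphi)<1/2$. So the bids tend to the scores plus $\beta_s$. For small $\delta$, Corollary~\ref{count} yields a strict run $\sigma_0,\ldots,\sigma_N$.

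By Lemma~\ref{linear}, consecutive members of $x^0,\ldots,x^{N-1}$ have different natural clusterings. The method therefore makes at least $N-1\ge(n+1)^E$ iterations. The number of points is at most
$$K\big(3D(n+1)+4\big)+2\le12E(n+1)\le m.$$

\emph{The final decrease.} Write $x_K^i=c_K+\eps Y^i+o(\eps)$, and put $u=U_K(e_0-e_D)\in W$. Then $\la u,Y^i\ra=(y_D-y_0)/\sin\varphi$, where $y$ is the position of register $K$ at time $i$. This register never fires with full value. By Lemma~\ref{positions}, $y_D-y_0$ equals $n\Delta_D+2$ at time $N$ and is at most $n\Delta_D$ earlier.

Take $\rho$ large, before choosing $\eps$, and put $p=c_K/2+\rho u$. There is then a number $\theta$ with
$$\la c_K-p,Y^N\ra<\theta<\la c_K-p,Y^i\ra\quad\text{for all }i<N.$$
Replace the two pins by $\pm z$, where $z=p+\eps\theta c_K/\|c_K\|^2$. We have
$$\|z-x_K^i\|^2-\|z\|^2=2\eps\big(\la c_K-p,Y^i\ra-\theta\big)+o(\eps).$$
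Moreover, $\|{\pm p}-c_s\|^2-\|p\|^2=\|c_s\|^2\mp\la c_K,c_s\ra$ is positive for $1\le s\le K$, except for the point $+p$ with $s=K$. So, for small $\eps$, the point $-z$ belongs to center $0$ at all times $i\le N$. The point $z$ belongs to center $0$ for $i<N$ and to center $K$ at time $N$. Hence $x^0,\ldots,x^N$ are unchanged, and $f(x^i)=\|z\|$ for $i\le N$.

All demand points other than $\pm z$ lie in $\mathbb B[0,4]$. In $x^{N+1}$, centers $K$ and $0$ are therefore within $\|z\|/2+2$ of $z$ and $-z$, respectively. The other centers lie in $\mathbb B[0,4]$, and there is at least one of them because $k\ge3$. For large $\rho$, the natural clusters of centers $K$ and $0$ are now $\{z\}$ and $\{-z\}$. Thus $f(x^{N+2})\le4$, and it remains to take $\rho$ so large that $\|z\|\ge4\Lambda$.
\end{proof}

In the plane there is no room for anchors. We obtain their effect by turning three of the gradients slightly.

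\begin{proof}[Proof of Theorem~\ref{many} for $d=2$]
Take $K=\lfloor(k-1)/2\rfloor$, $D=1$ and $\kappa=0$. There are no items of type $C$. Keep the constant terms of all functions, and for small $\delta>0$ change the following gradients:
\begin{equation}\label{turn}
\begin{gathered}
F^-:\ (-\cos\delta,\sin\delta),\qquad B_{1,i}:\ g_B=(-\sin\delta,\cos\delta),\\
P_{1,i}\text{ and }H^1_i:\ g_P=(\sin2\delta,-\cos2\delta).
\end{gathered}
\end{equation}

\emph{The perturbed minimizers.} Fix a state of a register, and let $y^*$ be its position from Lemma~\ref{positions}. We claim that all minimizers of the perturbed maximum tend to $y^*$ as $\delta\downarrow0$. The perturbed maxima are uniformly coercive, so their minimizers stay bounded. Any limit point $\bar y$ minimizes $M$, and hence $\bar y\ge y^*$. Suppose that $\bar y\ne y^*$, and call a held item \emph{active} if its unperturbed function equals $t$ at $\bar y$.

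First let the register be idle, armed, or firing with $q=2$. Two opposite items force $\bar y_0=y_0^*$, so $\bar y_1>y_1^*$. No item with unperturbed gradient $-e_1$ is active. Neither is $G^s$, whose function is smaller than that of $F^-$. The perturbed gradients of the active items are thus among $e_0$, $e_1$, $(-\cos\delta,\sin\delta)$ and $g_B$. Each has a negative inner product with $(-\delta/2,-1)$.

Now let the register be firing with $q=1$. Then $\bar y_1=y_1^*$ and $\bar y_0>y_0^*$. No item with unperturbed gradient $-e_0$ is active. Neither is any held $H_i^s$, whose value is at most $t+2-\Delta_1$. The perturbed gradients of the active items are among $e_0$, $e_1$, $g_B$ and $g_P$. Each has a negative inner product with $(-1,-3\delta/2)$.

For small $\delta$, only active items can attain the perturbed maximum near $\bar y$. In both cases we have therefore found a descent direction at a perturbed minimizer. This contradiction proves the claim.

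\emph{Centers and sites.} For integers $s$, put $c_s=(\sqrt2\,s,0)$ and define an isometry $U_s$ by
$$U_se_0=\tfrac1{\sqrt2}\big(1,(-1)^{s+1}\big),\qquad U_se_1=\tfrac1{\sqrt2}\big(1,(-1)^s\big).$$
The movable centers are $c_1,\ldots,c_K$. An item with gradient $g$ in register $s$, after the change \eqref{turn}, has the site $c_s+U_sg$. The two prescriptions agree for shared items.

The squared distance from $c_s+U_sg$ to $c_{s\pm1}$ is $3\mp2(g_0+g_1)$. It is at least $1$ for all our gradients, and greater than $1$ for those in \eqref{turn}. The remaining movable centers are at distance at least $2\sqrt2-1$.

For $0\le s\le K$, put $h_s=c_s+U_se_1$. Then
\begin{align*}
c_s+U_sg_B&=h_s+\tfrac{\delta}{\sqrt2}\big(-1,(-1)^s\big)+O(\delta^2),\\
c_{s+1}+U_{s+1}g_P&=h_s+\tfrac{2\delta}{\sqrt2}\big(1,(-1)^s\big)+O(\delta^2).
\end{align*}
Place a fixed center $z_s$ at distance $1$ from both of these points, on the side away from the horizontal axis. The expansions give
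$$z_s\to h_s+\tfrac1{\sqrt{10}}\big(-1,3(-1)^s\big),\qquad\|z_s-h_s\|^2=1+\tfrac{4}{\sqrt5}\,\delta+o(\delta)>1.$$
All sites tend to points of the form $(\sqrt2\,r+1/\sqrt2,\pm1/\sqrt2)$ with integer $r$. Every such point other than $h_s$ is at distance greater than $1$ from the limit of $z_s$, since $\sqrt2-1/\sqrt{10}>1$.

Consequently, an item with gradient $g_B$ or $g_P$ has exactly two nearest centers, its register and one fixed center. Every other item has as nearest centers its register and at most one adjacent register. In each case the limiting directions to these centers are linearly independent. Horizontal pin directions satisfy Definition~\ref{scheme}(c), because the points $z_s$ are more than $1.6$ from the axis and those on the same side are more than $2.8$ apart. If $k$ is even, add one more fixed center far away.

With $Y=-U_sy$, the bids of register $s$ can be taken equal to the perturbed functions plus $\beta_s$. By the claim, Corollary~\ref{count} gives a strict run for small $\delta$. Lemma~\ref{linear} then yields at least $(n+1)^K$ iterations. The number of points is at most $K(3(n+1)+3)+2(K+2)\le12K(n+1)\le m$.
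\end{proof}

Theorems~\ref{upper}, \ref{two} and~\ref{many} together prove \eqref{main}.

\begin{remark}
Steps with constant objective cannot be avoided in Theorem~\ref{many} when $E>d+1$ and $m$ is large. Indeed, the largest cluster radius $\max_\ell R(A_\ell(x^i))$ lies between $f(x^{i+1})$ and $f(x^i)$. It takes at most $m^{d+1}$ values, since each smallest enclosing ball is determined by at most $d+1$ points. So $f$ decreases only $O(m^{d+1})$ times. A rule that stops the method when $f$ stalls thus shortens such runs, but for $k,d\ge3$ the theorem shows that it can lose an arbitrarily large factor in the radius.
\end{remark}

\begin{remark}
The long runs are tie-free and have no empty clusters. The iteration bounds therefore hold under any convention for ties and empty clusters. By continuity of $\cc$, they also persist under small perturbations of the data, so the data may be taken rational.
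\end{remark}

\section{Local Optimality in the Presence of Ties}

A last question concerns the condition of \cite{LNSY} itself: \textit{Can it be relaxed to an efficiently checkable condition that is both necessary and sufficient?} In unrestricted dimension the answer is negative unless $\mathrm P=\mathrm{NP}$. The next theorem is a local counterpart of Megiddo's NP-hardness result for covering by two balls \cite{Megiddo}. As in \cite{LNSY}, the \emph{attraction set} of a center consists of all demand points for which it is a nearest center.

\begin{theorem}\label{conp}
Let $k=2$, and let $d$ be part of the input. It is coNP-hard to decide whether a rational system $x$ is a local optimal solution of \eqref{P} for a rational set $A$. This remains true when each center is the center of the smallest ball enclosing its attraction set.
\end{theorem}

\begin{proof}
Given a nonempty family of three-element subsets of $\{1,\ldots,n\}$, it is NP-complete to decide whether the elements can be colored $+$ and $-$ so that no triple is monochromatic \cite{Lovasz}.

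Work in $\R^n\times\R^2$, and put $h=(1/5,2/5)$. Take the centers $x_\pm=(0,\pm h)$ and the demand points $a_i=(e_i,0)$. For each triple $S$, add the two demand points
\begin{equation}\label{bS}
b_S^\pm=x_\pm-\frac12\sum_{i\in S}(a_i-x_\pm)=\Big(-\frac12\sum_{i\in S}e_i,\ \pm\frac52h\Big).
\end{equation}
Then $\|a_i-x_\pm\|^2=\|b_S^\pm-x_\pm\|^2=6/5<\|b_S^\pm-x_\mp\|^2$. By \eqref{bS}, each center lies in the convex hull of its attraction set. As it is equidistant from all points of that set, it is the center of their smallest enclosing ball.

Suppose that $f(x')<f(x)$ for some $x'$ sufficiently close to $x$. Then each $b_S^\pm$ is served by $x'_\pm$. Color each $i$ by a center of $x'$ nearest to $a_i$. If a triple $S$ had only the color $+$, then $x'_+-x_+$ would have a positive inner product with $b_S^+-x_+$ and with every $a_i-x_+$, $i\in S$. This contradicts \eqref{bS}. The same argument applies to the color $-$.

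Conversely, take a coloring with no monochromatic triple. Let $u_\pm\in\R^n$ have entry $1$ at the elements of color $\pm$ and entry $-3$ elsewhere. Then $(u_\pm,0)$ has inner product $1$ with $a_i-x_\pm$ for each $i$ of color $\pm$, and inner product at least $1/2$ with each $b_S^\pm-x_\pm$. Moving the centers slightly in these directions decreases $f$.

Thus $x$ is locally optimal if and only if no such coloring exists.
\end{proof}

\section{Conclusions}

For fixed $k,d\ge2$ other than $k=d=2$, the location--allocation method has worst-case length $m^{\Theta(dk)}$, and the exponent is $(1-o(1))dk$ when both parameters are large. For two centers and $d\ge3$, the exponent lies between $d-2$ and $d$, even if the method is stopped at its first local optimal solution. In unrestricted dimension, the sufficient condition of \cite{LNSY} cannot be extended to a polynomial-time characterization unless $\mathrm P=\mathrm{NP}$.

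We have not determined the exact exponents, and we give no lower bound for $k=d=2$ or for $d=1$. Our examples use prescribed initial systems and widely separated scales. We have not estimated their bit length, and they leave open the behavior of the method under random initialization or random noise of a given size.

\end{document}
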